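# Joint Bidding and Geographical Load Balancing under Dependence and Bid Limits: What Can Be Solved Efficiently?

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cloud service provider routes workloads among datacenters and buys their electricity by bidding in day-ahead markets. Zhang, Deng, Chen and Wang reduced this non-convex problem to a convex one, assuming independent prices and workloads and unlimited bids. We obtain a convex reduction for a larger class of markets, which we call *regular*. It includes all markets whose prices are independent of the workloads, with any dependence among prices and among workloads. It also includes markets in which workloads move with prices, under a sign condition. For regular markets given by a list of scenarios, we solve the problem with unlimited bids exactly in polynomial time. With $K$ bids per market, we come within $\Gamma/(K+1)$ of that optimum, and within $\Gamma/(K+1)^2$ if prices are independent of workloads. Here $\Gamma$ is the total peak workload times the largest mean real-time price. For a fixed rebate factor, both orders in $K$ are optimal unless P = NP. Without regularity, and with a positive rebate factor, the problem is NP-hard to approximate even with unlimited bids.**

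## I. Introduction

A cloud service provider (CSP) has two ways to lower its electricity bill. It can move workloads to cheaper regions, which is called geographical load balancing (GLB). It can also buy part of its supply a day early. Both decisions precede the realization of prices and workloads, and they interact.

Zhang *et al.* [1] showed that the joint problem, although non-convex, can be solved optimally. They restrict the bids to a region on which the cost is convex, find the best bidding curve in closed form, and optimize the routing by pattern search [1, Theorems 1–3]. Their result has three limitations. It assumes independent prices and workloads, and leaves correlated prices as an open direction. Its algorithm needs smooth densities and has no iteration bound. Finally, it allows infinitely many bids, and a bid limit is handled afterwards by a heuristic.

Independence matters for their reduction, which discards all bids priced above the mean real-time price. Let the workload be 1. Let both prices be 0 with probability $1-\epsilon$, and otherwise let the day-ahead price be 1 and the real-time price $1/(2\epsilon)$. Every curve retained in [1] then costs $1/2$, while one bid at price 1 costs $\epsilon$.

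We address the three limitations together. Our contributions are as follows.

▷ In Sec. IV, we give a convex reduction for regular markets (Theorem 1). The class allows arbitrary dependence among prices and among workloads when the two groups are independent of each other. In that case we also find the optimal curve explicitly (Theorem 2).

▷ In the same section, we show that $K$ bid prices per regular market can be fixed from the price distribution alone. The loss is at most $\Gamma/(K+1)$, or $\Gamma/(K+1)^2$ when prices are independent of workloads.

▷ In Sec. V, we solve regular instances in polynomial time from scenario lists. For general regular distributions with bounded prices, we bound the number of samples and iterations, with no smoothness assumption (Theorem 3).

▷ In Sec. VI, we show that for a fixed rebate factor neither order in $K$ can be improved unless P = NP. The quadratic lower bound holds even for mutually independent, finitely supported inputs. For a positive rebate factor, regularity cannot simply be dropped (Theorem 4).

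## II. Electricity Market Preliminary

We use the settlement rule of [1].

**Day-Ahead Market.** A bid consists of a price and a quantity. It is accepted if the clearing price $P$ does not exceed the bid price. The total accepted quantity $q$ is bought at price $P$, which the CSP does not influence.

**Real-Time Market.** Once the demand $v$ is known, a shortfall is bought at the real-time price $R$. A surplus earns the rebate $\beta P$ per unit, where $\beta\in[0,1)$.

**Cost Structure.** With $D=R-\beta P$, the bill is

$$Pq+R(v-q)^+-\beta P(q-v)^+=Rv+(1-\beta)Pq-D\min(q,v).\tag{1}$$

It is convex in $(q,v)$ when $D\ge0$ and concave when $D\le0$.

## III. System Model and Problem Formulation

### A. Workloads and Routing

Region $i\in\{1,\dots,N\}$ generates a random workload $U_i\in[0,\bar u_i]$, where $\bar u_i>0$. Write $U=(U_1,\dots,U_N)$. A fraction $\alpha_{ij}$ goes to datacenter $j$, whose demand is therefore

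$$V_j=\sum_i\alpha_{ij}U_i\le\bar v_j\triangleq\sum_i\alpha_{ij}\bar u_i .$$

The feasible set $\mathcal A$, assumed nonempty, consists of all $\boldsymbol\alpha\ge0$ with

$$\sum_j\alpha_{ij}=1,\qquad\alpha_{ii}\ge\lambda_i,\qquad\bar v_j\le C_j,\qquad\alpha_{ij}=0\ \text{ for }(i,j)\in\mathcal G .$$

Here $\lambda_i$ is the share that must be served locally, $C_j$ is a capacity, and $\mathcal G$ lists the forbidden routes. In [1] the first constraint reads "$\ge1$". Equality loses nothing, since costs are non-decreasing in demand. The bandwidth cost is $\mathsf{BCost}(\boldsymbol\alpha)=\sum_{i,j}z_{ij}\alpha_{ij}\mathbb E[U_i]$, with $z_{ij}\ge0$.

### B. Prices and Bidding Curves

Market $j$ has nonnegative integrable prices $(P_j,R_j)$, with $\mu_j=\mathbb E[R_j]>0$. No independence is assumed unless stated. We drop the index $j$ when discussing one market.

A *price limit* is an initial segment $I$ of $[0,\infty)$, that is, $\emptyset$, $[0,b)$, $[0,b]$ or $[0,\infty)$. A bid with limit $I$ is accepted when $P\in I$. Ordinary bids have $I=[0,b]$, and our algorithms output only these. The other limits serve to make maxima exist.

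Indeed, limits are totally ordered by inclusion, and the union or intersection of any nonempty family of limits is reached along a monotone sequence. Let $f(I)=\mathbb E[Z\mathbf 1\{P\in I\}]$ with $Z$ integrable. By dominated convergence, $f$ attains its maximum, and every nonempty set $\{I:f(I)\ge t\}$ has a least element.

Let $\mathcal Q_\infty$ be the set of non-increasing *bidding curves* $q:[0,\infty)\to[0,\infty)$. Let $\mathcal Q_K$ be the set of $K$-bid curves $\sum_{k=1}^Ky_k\mathbf 1_{I_k}$ with $y_k\ge0$. The electricity cost $\mathsf{ECost}(q,\boldsymbol\alpha)$ is the expectation of (1) at $(q(P),V)$. Define

$$A(I)=(1-\beta)\mathbb E[P\mathbf 1\{P\in I\}],\qquad w_I=\mathbb E[D\mathbf 1\{P\in I\}\mid U],\qquad B(I)=\mathbb E[w_I],$$

$$H_x(I)=\mathbb E[w_I\mathbf 1\{V>x\}]-A(I).$$

Thus $H_x(I)$ is the gain from bidding for the $x$-th unit of electricity with limit $I$. The functions $A$ and $B$ depend only on the law of $(P,R)$. Moreover, $A$ is non-decreasing and $B\le\mu$.

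***Proposition 1:*** Let $(I_x)_{x\ge0}$ be a non-increasing family of limits that is empty for large $x$, and let $q(p)=\int_0^\infty\mathbf 1\{p\in I_x\}dx$. Then $q\in\mathcal Q_\infty$ and

$$\mathsf{ECost}(q,\boldsymbol\alpha)=\mathbb E[RV]-\int_0^\infty H_x(I_x)\,dx.\tag{2}$$

Every $q\in\mathcal Q_\infty$ arises in this way from its level sets $I_x=\{p:q(p)>x\}$.

*Proof:* The set $\{x:p\in I_x\}$ is an initial interval of length $q(p)$, and it shrinks as $p$ grows. Hence $q$ is non-increasing and $\min(q(p),v)=\int\mathbf 1\{p\in I_x\}\mathbf 1\{v>x\}dx$. Substitute this into (1), apply Fubini's theorem, and condition on $U$. The last claim is immediate. ■

### C. Problem Formulation

For $K\in\{1,2,\dots,\infty\}$, let $\mathsf{OPT}_K$ be the value of

$$\textbf{P1:}\quad\inf\ \sum_{j=1}^N\mathsf{ECost}_j(q_j,\boldsymbol\alpha)+\mathsf{BCost}(\boldsymbol\alpha)\qquad\text{var. }\ \boldsymbol\alpha\in\mathcal A,\ q_j\in\mathcal Q_K .$$

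The problem of [1] has $K=\infty$ and independent inputs. We measure errors using

$$W=\sum_i\bar u_i=\sum_j\bar v_j,\qquad\Gamma=W\max_j\mu_j,\qquad\nu=\max_j\mathbb E[(\beta P_j-R_j)^+].$$

**Challenges.** With dependent prices, $\mathbb E[D\mid P=p]$ may change sign any number of times, so a price cap no longer makes the cost convex. Optimizing separately at each $p$ may give a curve that is not monotone. For finite $K$, the set $\mathcal Q_K$ is itself non-convex.

## IV. A Joint Bidding and GLB Solution for Regular Markets

### A. The Convex Reduction

***Definition 1:*** A market is *decoupled* if $(P,R)$ is independent of $U$. It is *regular* if every limit $I$ contains a limit $\rho(I)$ such that

$$w_{\rho(I)}\ge w_J\quad\text{almost surely, for each limit }J\subseteq I.$$

An instance is decoupled (regular) if all its markets are.

***Proposition 2:*** Each of the following conditions implies regularity.

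(a) The market is decoupled.

(b) For some limit $I^*$, $\mathbb E[D\mid P,U]$ is nonnegative on $\{P\in I^*\}$ and nonpositive elsewhere.

*Proof:* In case (a), $w_I=B(I)$ is constant, so we take a maximizer of $B$ among the limits contained in $I$. In case (b), $w_J$ is non-decreasing in $J$ up to $I^*$ and non-increasing afterwards, so we take $\rho(I)=I\cap I^*$. ■

Condition (b) allows any dependence between $P$ and $U$. It holds if $R$ is independent of $(P,U)$, with $I^*=\{p:\beta p\le\mu\}$. It also holds if $\mathbb E[R\mid P,U]\ge\beta P$.

Put $B^*(I)=\max_{J\subseteq I}B(J)$, and call $I$ a *record* if $B(I)=B^*(I)$. A *menu* is a list of limits $\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq I_K$, with repetitions allowed. We consider two restrictions of **P1**.

- **P2:** each $q_j$ is a finite nonnegative combination of indicators of records of market $j$.
- **P3:** each market has a given menu, and $q_j=\sum_ky_{jk}\mathbf 1_{I_{jk}}$ with $y_{jk}\ge0$ and $\sum_ky_{jk}\le\bar v_j$. The variables are $(\boldsymbol\alpha,y)$.

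Let $\gamma_K=(K+1)^{-2}$ for decoupled instances and $\gamma_K=(K+1)^{-1}$ for other regular instances.

**Theorem 1:** Consider a regular instance.

(i) **P2** is convex, and its infimum is $\mathsf{OPT}_\infty$.

(ii) For each finite $K$ there are menus of $K$ records, built from the laws of the pairs $(P_j,R_j)$, for which **P3** is convex and has value at most $\mathsf{OPT}_\infty+\gamma_K\Gamma$.

The proof is in Sec. IV-C. It rests on the following lemma, which says that lowering a limit costs no more than the resulting drop below the running maximum of $B$.

***Lemma 1:*** In a regular market, let $J\subseteq I$ and $\theta=B^*(I)-B(J)$. Then $w_{\rho(I)}-w_J$ is nonnegative with mean $\theta$, and $H_x(J)\ge H_x(I)-\theta$ for all $x$ and $\boldsymbol\alpha$. If $I$ is a record, then $w_I=w_{\rho(I)}\ge w_J$.

*Proof:* Taking expectations in Definition 1 gives $B(\rho(I))=B^*(I)$, and the first claim follows. Next, $A(J)\le A(I)$ and

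$$\mathbb E[(w_I-w_J)\mathbf 1\{V>x\}]\le\mathbb E[(w_{\rho(I)}-w_J)\mathbf 1\{V>x\}]\le\theta .$$

Finally, if $I$ is a record, then $w_{\rho(I)}-w_I$ is nonnegative with mean zero. ■

### B. Optimal Bidding with Dependent Prices

For $s\in[0,1]$, define

$$\ell_I(s)=sB(I)-A(I),\qquad g(s)=\max_I\ell_I(s),$$

and let $I(s)$ be the least maximizer. Write $S(x)=\Pr(V>x)$. In a decoupled market, $H_x(I)=\ell_I(S(x))$.

***Lemma 2:*** For any law of $(P,R)$, each $I(s)$ is a record, $I(0)=\emptyset$, and $I(s)$ is non-decreasing in $s$.

*Proof:* We have $I(0)=\emptyset$ because $A\ge0$. If $J\subsetneq I(s)$, then $\ell_J(s)<\ell_{I(s)}(s)$, that is,

$$s\,[B(I(s))-B(J)]>A(I(s))-A(J)\ge0 .$$

Hence $B(I(s))>B(J)$, so $I(s)$ is a record. The strict inequality persists when the factor $s$ is replaced by any $t>s$. Therefore $J\ne I(t)$, and so $I(t)\supseteq I(s)$. ■

**Theorem 2:** In a decoupled market, for any given $\boldsymbol\alpha$, the curve

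$$q^*(p)=\int_0^\infty\mathbf 1\{p\in I(S(x))\}\,dx$$

is optimal in $\mathcal Q_\infty$. Its cost is $\mu\,\mathbb E[V]-\int_0^\infty g(S(x))\,dx$.

*Proof:* The choice $I_x=I(S(x))$ maximizes the integrand of (2) at every $x$. By Lemma 2, this family is non-increasing and is empty for $x\ge\bar v$. ■

**Remarks.** (i) Suppose also that $P$ has a density and is independent of $R$. Up to null sets, $p\in I(s)$ then means $s(\mu-\beta p)>(1-\beta)p$. For $p<\mu$ this makes $q^*(p)$ the $\frac{\mu-p}{\mu-\beta p}$-quantile of $V$, which is the formula of [1, Theorem 2].

(ii) The benefit of price uncertainty found in [1] can disappear under dependence. If the market is decoupled and $\mathbb E[R\mid P]=P$, then $B=A$ and $g=0$. Bidding then saves nothing, however volatile $P$ is.

### C. Choosing the Bid Prices before the GLB Decision

***Lemma 3:*** For any law of $(P,R)$ and any finite $K$, the following two menus of records exist.

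(a) *Level menu.* For each limit $I$, the largest menu element $r(I)\subseteq I$ satisfies $B(r(I))\ge B^*(I)-\mu/(K+1)$.

(b) *Tangent menu.* There is a non-decreasing map $s\mapsto J(s)$ from $[0,1]$ into the menu such that $\ell_{J(s)}(s)\ge g(s)-\mu/(K+1)^2$.

*Proof:* (a) For $k=0,\dots,K$, let $I_k$ be the least limit with $B\ge k\mu/(K+1)$, whenever there is one. These limits are nested records. Given $I$, take the largest $k$ for which $I_k$ exists and lies in $I$. Then $B^*(I)\le(k+1)\mu/(K+1)$. This follows from the maximality of $k$ if $k<K$, and from $B\le\mu$ if $k=K$.

(b) By Lemma 2, $B(I(s))$ is non-decreasing and lies in $[0,\mu]$. So $t(s)=s+B(I(s))/\mu$ is increasing and lies in $[0,2]$. Partition $[0,2]$ into $K+1$ intervals of equal length, and call their nonempty preimages under $t$ *cells*. Choose one representative in each cell, taking $0$ in the first.

If $s'$ represents the cell of $s$, put $J(s)=I(s')$. This map is non-decreasing and has at most $K$ nonempty values. Since $I(s')$ is optimal at $s'$,

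$$\begin{aligned}g(s)-\ell_{I(s')}(s)&\le\ell_{I(s)}(s)-\ell_{I(s')}(s)+\ell_{I(s')}(s')-\ell_{I(s)}(s')\\&=(s-s')\,[B(I(s))-B(I(s'))]\\&\le\frac\mu4\,(t(s)-t(s'))^2\le\frac{\mu}{(K+1)^2}.\qquad\blacksquare\end{aligned}$$

*Proof of Theorem 1:* We first show convexity. Let $q=\sum_ky_k\mathbf 1_{I_k}$ on any menu, and put $Q_k=\sum_{l\ge k}y_l$. Then $q=Q_k$ on $I_k\setminus I_{k-1}$, and $q=0$ outside the largest limit. By (1),

$$\mathsf{ECost}(q,\boldsymbol\alpha)=\mathbb E[RV]+\sum_ky_kA(I_k)-\sum_k\mathbb E\big[(w_{I_k}-w_{I_{k-1}})\min(Q_k,V)\big].\tag{3}$$

If the menu consists of records, then $w_{I_k}-w_{I_{k-1}}\ge0$ by Lemma 1. Since $Q_k$ and $V$ are linear in $(\boldsymbol\alpha,y)$, the function (3) is jointly convex. So **P3** is convex. Any two curves allowed in **P2** can be written on a common menu of records, so **P2** is convex too.

Next, fix $\boldsymbol\alpha$ and a curve $q\in\mathcal Q_\infty$ with level sets $I_x$. For $x<\bar v$, define $J_x$ as follows.

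- For a decoupled instance, use the tangent menu and put $J_x=J(S(x))$.
- Otherwise, use the level menu and put $J_x=r(I_x)$.

In both cases $H_x(J_x)\ge H_x(I_x)-\gamma_K\mu$. This follows from Lemma 3(b) in the first case, and from Lemmas 3(a) and 1 in the second. For $x\ge\bar v$, put $J_x=\emptyset$. There we have $H_x(J_x)=0\ge-A(I_x)=H_x(I_x)$.

The family $(J_x)$ is non-increasing, so it defines a curve on the menu with total quantity at most $\bar v$. By (2), this curve costs at most $\gamma_K\mu\bar v$ more than $q$. Summing over the markets proves (ii). Every solution of **P3** is feasible for **P2**, so letting $K\to\infty$ proves (i). ■

## V. Computational Complexity

A *scenario list* specifies a finitely supported joint law by listing its outcomes and their probabilities. In this input model, all data are rational.

**Algorithm 1** Joint Bidding and GLB with $K$ Bids

1. In each market, build the tangent menu if the instance is decoupled, and the level menu otherwise.
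2. Solve **P3**.
3. Return $\boldsymbol\alpha$ and the bids $\langle I_{jk},y_{jk}\rangle$.

**Theorem 3:**

(i) For a regular scenario list, an exact optimum of **P1** with $K=\infty$ can be computed in polynomial time. For finite $K$, Algorithm 1 runs in time polynomial in the input size and $K$, and its cost is at most $\mathsf{OPT}_\infty+\gamma_K\Gamma$.

(ii) For any scenario list, a solution with unlimited bids and cost at most $\mathsf{OPT}_\infty+\nu W$ can be computed in polynomial time.

(iii) Suppose an instance is known to be regular, or known to be decoupled, but its law is available only through independent samples. Let all $P_j,R_j,z_{ij}$ be at most $\bar p$, let $K$ be finite, and let $\epsilon\in(0,1)$. Then $O((N^2+NK^2)/\epsilon^2)$ samples and $O((N^2+NK)/\epsilon^2)$ projected gradient steps give a $K$-bid solution with expected cost at most

$$\mathsf{OPT}_\infty+\gamma_K\Gamma+\epsilon\bar pW.$$

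*Proof:* (i) It suffices to consider $\emptyset$ and the limits $[0,b]$ with $b$ in the support of $P$. The level menu is found by one scan of these limits. The map $I(s)$ is constant between consecutive crossing points of the lines $\ell_I$. The cells of Lemma 3(b) are therefore intervals with rational endpoints, computable in polynomial time.

For each workload vector in the list, replace $\min(Q_k,V)$ in (3) by a new variable bounded above by $Q_k$ and by $V$. Its coefficient in the objective is nonpositive. So **P3** is equivalent to a linear program of polynomial size.

For $K=\infty$, use the menu of all records among these limits. The largest menu element inside a limit $I$ has $B$-value $B^*(I)$, because every maximizer of $B$ inside $I$ is a record. Lemma 1 then applies with $\theta=0$, and the replacement in the proof of Theorem 1 loses nothing.

(ii) Replace each $R_j$ by $\max(R_j,\beta P_j)$. The new instance is regular by Proposition 2(b). The bill in market $j$ rises by $(\beta P_j-R_j)^+(V_j-q_j(P_j))^+$, so the cost of every solution rises by an amount in $[0,\nu W]$. Now solve the new instance by (i).

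(iii) An empirical law need not be regular, so this part needs a separate argument. It is given in the Appendix. ■

Taking $K=\lceil1/\epsilon\rceil$ in (iii), or $K=\lceil\epsilon^{-1/2}\rceil$ for decoupled instances, solves the problem with unlimited bids to expected error $2\epsilon\bar pW$.

## VI. Matching Lower Bounds

### A. Hardness of Approximation

Algorithm 1 is measured against $\mathsf{OPT}_\infty$. We now show that its error has the best possible order even against the weaker benchmark $\mathsf{OPT}_K$.

**Theorem 4:** There is an absolute constant $c>0$ with the following property. Fix a rational $\beta\in[0,1)$ and an integer $K\ge1$. Unless P = NP, no polynomial-time algorithm on scenario lists achieves any of the following.

(i) A $K$-bid solution of cost at most $\mathsf{OPT}_K+c(1-\beta)\Gamma/K^2$ on all decoupled instances.

(ii) A $K$-bid solution of cost at most $\mathsf{OPT}_K+c(1-\beta)\Gamma/K$ on all instances with constant real-time prices. These instances are regular.

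(iii) For $\beta>0$, a solution with unlimited bids and cost at most $\mathsf{OPT}_\infty+c\nu W$ on all instances with constant day-ahead prices.

Part (i) also holds when all prices and workloads are mutually independent and are given by their finitely supported marginals.

We use the result of Alimonti and Kann [2]: there is an $\epsilon_0>0$ such that, unless P = NP, minimum vertex cover in graphs of maximum degree three has no polynomial-time $(1+\epsilon_0)$-approximation. The reduction needs a datacenter that is penalized for mixing two kinds of load.

***Definition 2:*** Fix $K\le\infty$. A *gadget of strength* $\eta>0$ consists of a number $h\in(0,1]$ and a finitely supported random vector $(X,Y,P,R)$, with all data rational. We require $X,P,R\in[0,1]$, $Y\in[0,h]$, $\mathbb E[R]>0$ and $\mathbb E[Y]\ge\eta/6$. For $a,d\ge0$ with $a+d\le1$, let $\psi(a,d)$ be the least $K$-bid cost of the demand $X+aY+dh$. For some affine function $L(a,d)=c_0+c_1a+c_2d$, we require

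$$\psi(a,d)\ge L(a,d)+\eta\min(a,d),\quad\text{with equality when }a\in\{0,1\}.\tag{4}$$

***Lemma 4:*** Fix a gadget. Consider a graph with $n$ vertices, all degrees in $\{1,2,3\}$, and minimum vertex cover size $\tau$. One can build in polynomial time an instance with $W\le5n/2$ and $\Gamma\le5n$ such that any $K$-bid solution of cost at most $\mathsf{OPT}_K+e$ yields a cover of size at most $\tau+6e/\eta$.

*Proof:* In the gadget, the bill is non-decreasing and 1-Lipschitz in demand. Hence $c_1=\psi(1,0)-\psi(0,0)$ lies in $[0,\mathbb E[Y]]$, and

$$\pi\triangleq(c_1+\eta/6)/\mathbb E[Y]\in(0,2].$$

Take a copy $(X_j,Y_j,P_j,R_j)$ of the gadget for each vertex $j$. Set all bandwidth costs to zero and create the following regions.

| Region | Workload | $\bar u$ | Capacity | Prices | May be served at |
|---|---|---|---|---|---|
| vertex $j$ | $X_j$ | $1$ | $1+h$ | $(P_j,R_j)$ | $j$ |
| companion $j'$ | $Y_j$ | $h$ | $h$ | $(\pi,\pi)$ | $j$ or $j'$ |
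| edge $\{j,k\}$ | $h/3$ | $h/3$ | $0$ | $(1,1)$ | $j$ or $k$ |

Each datacenter sees only one copy, so the joint law of the copies does not affect any cost. We may take them identical, which gives a short scenario list, or independent. The number $n_E$ of edges is at most $3n/2$, which gives the bounds on $W$ and $\Gamma$.

Let $a_j$ be the fraction of $Y_j$ served at $j$, and let $d_jh$ be the edge load served there. The capacity constraint reads $a_j+d_j\le1$, and $\sum_jd_j=n_E/3$. By (1), the least cost at $j'$ is $\pi(1-a_j)\mathbb E[Y]$, attained without bids. Put $M=n(c_0+c_1)+c_2n_E/3$. By (4), every solution costs at least

$$M+\frac\eta6\sum_j\big[1-a_j+6\min(a_j,d_j)\big].\tag{5}$$

Every bracket is nonnegative. If $d_j\ge1/6$, the bracket is at least 1, because $6\min(a_j,d_j)\ge a_j$. Each edge sends at least $h/6$ to one of its endpoints. So $Z=\{j:d_j\ge1/6\}$ is a cover, and the cost is at least $M+\eta|Z|/6$.

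Conversely, take a minimum cover. Set $a_j=0$ on it and $a_j=1$ elsewhere, and send each edge to an endpoint in the cover. This is feasible because degrees are at most three. By the equality case of (4), it costs $M+\eta\tau/6$. Thus $\mathsf{OPT}_K=M+\eta\tau/6$, and the claim follows. ■

### B. Three Gadgets

The first two gadgets share their workloads. Let $h=1/K$. Let $X$ be uniform on $\{0,h,\dots,(K-1)h\}$, and let $Y$ be independent of $X$ and uniform on $\{0,h\}$.

Number the $2K$ equally likely outcomes of $(X,Y)$ in decreasing lexicographic order. The corresponding values of $V=X+aY+dh$ satisfy $v_1\ge\dots\ge v_{2K}$. With $v_{2K+1}=0$, their gaps are

$$\Delta_i=v_i-v_{i+1}=\begin{cases}ah,&i\text{ odd},\\(1-a)h,&i\text{ even and }i<2K,\\dh,&i=2K.\end{cases}$$

Every gap is affine in $(a,d)$ and is at least $\min(a,d)/K$. If $a\in\{0,1\}$, at most $K$ gaps are nonzero, since $a=1$ forces $d=0$.

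***Lemma 5:*** For finite $K$ there is a gadget of strength $(1-\beta)/(8K^2)$ in which $X,Y,P$ are independent and $R=1$.

*Proof:* For $l=1,\dots,2K$, put

$$\sigma_l=\frac{2l-1}{4K},\qquad p_l=\frac{\sigma_l}{1-\beta+\beta\sigma_l}.$$

Then $0<p_1<\dots<p_{2K}<1$ and $(1-\beta)p_l=\sigma_l(1-\beta p_l)$. Let $P$ be uniform on these prices. We obtain

$$\ell_I(s)=\frac1{2K}\sum_{l:\,p_l\in I}(1-\beta p_l)(s-\sigma_l).$$

On $[v_{i+1},v_i)$ we have $S(x)=i/(2K)$. At this value of $s$, the contribution of $p_l$ is positive exactly for $l\le i$. Every contribution has absolute value at least $\eta=(1-\beta)/(8K^2)$. So the best limit accepts exactly $p_1,\dots,p_i$, and a limit accepting any other set of these prices loses at least $\eta$.

By Theorem 2, the optimum with unlimited bids is $L=\mathbb E[V]-\sum_i\Delta_i\,g(i/(2K))$, which is affine in $(a,d)$. It uses one bid for each nonzero gap, so $\psi=L$ when $a\in\{0,1\}$.

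A $K$-bid curve has at most $K$ distinct nonempty level sets. Hence, for at least $K$ indices $i$, none of them accepts exactly $p_1,\dots,p_i$. By (2), each such index adds at least $\eta\Delta_i\ge\eta\min(a,d)/K$ to $L$. This proves (4). ■

***Lemma 6:*** For finite $K$ there is a gadget of strength $(1-\beta)/(16K)$ in which $R=1$.

*Proof:* On the $i$-th outcome of $(X,Y)$, let $P=p_i\triangleq\frac14+\frac i{8K}$. For an accepted quantity $q$, the bill exceeds $PV$ by

$$(1-P)(V-q)^++(1-\beta)P(q-V)^+\ge\tfrac{1-\beta}4\,|V-q|.$$

Take $L=\mathbb E[PV]$, which is affine in $(a,d)$. Bidding $\Delta_i$ at price $p_i$ for every $i$ gives $q(P)=V$ and attains $L$. So $\psi=L$ when $a\in\{0,1\}$.

For a $K$-bid curve, put $q_i=q(p_i)$, $q_{2K+1}=0$ and $e_i=|v_i-q_i|$. Each bid contributes to at most one difference $q_i-q_{i+1}$, so at least $K$ of these differences vanish. For each such index, $e_i+e_{i+1}\ge\Delta_i$. Summing gives $2\sum_ie_i\ge\min(a,d)$. The cost therefore exceeds $L$ by at least

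$$\frac{1-\beta}4\cdot\frac1{2K}\cdot\frac{\min(a,d)}2.\qquad\blacksquare$$

***Lemma 7:*** For $\beta>0$ and every $K\le\infty$, there is a gadget of strength $\eta=\beta/(8-2\beta)$ in which $P$ is constant and $\mathbb E[(\beta P-R)^+]=2\eta$.

*Proof:* Let $h=1$ and $X=0$. Let $Y=R$ be uniform on $\{0,1\}$, and let $P=p\triangleq2/(4-\beta)$. Then $\mathbb E[(\beta P-R)^+]=\beta p/2=2\eta$.

Only the number $q=q(p)$ matters. By (1), the expected bill equals $\mathbb E[RV]$ at $q=0$ and is piecewise linear in $q$. Its slope is

- $(1-\beta)p-(\frac12-\beta p)=\eta$ on $(0,d)$;
- $(1-\beta)p-\frac12(1-\beta p)=-\eta$ on $(d,d+a)$;
- $(1-\beta)p>0$ afterwards.

Hence $\psi(a,d)=\mathbb E[RV]-\eta a+\eta\min(a,d)$, which gives (4). ■

*Proof of Theorem 4:* Delete isolated vertices, so that $\tau\ge n_E/3\ge n/6$. Apply Lemma 4 with the gadgets of Lemmas 5, 6 and 7. The resulting instances belong to the classes in (i), (ii) and (iii), respectively. In the first case, independent copies make all inputs mutually independent.

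The permitted errors are at most $40c\eta n$, $80c\eta n$ and $5c\eta n$, respectively. In each case we obtain a cover of size at most $\tau+480cn\le(1+2880c)\tau$. Take $c=\epsilon_0/2880$. ■

**Remarks.** (i) These instances have $\mathsf{OPT}_K\le\Gamma\le2W$. Unless P = NP, the $K$-bid problem therefore has no polynomial-time approximation scheme for any fixed $K$, even with independent finitely supported inputs. For $\beta>0$, the same holds for the unlimited problem under general dependence.

(ii) For fixed $\beta$, the orders in Theorem 1(ii) are optimal without any complexity assumption. Take one datacenter with $a=d=1/2$ in Lemma 5 or 6. Then $\Gamma=1$ and $\mathsf{OPT}_K-\mathsf{OPT}_\infty\ge\eta/2$.

## VII. Related Work

Table I compares our results with the closest earlier work.

**TABLE I.** Additive errors. Our rows refer to polynomial-time algorithms on scenario lists, with $\beta$ fixed and assuming P ≠ NP.

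| Reference | Dependence | Unlimited bids | $K$ bids |
|---|---|---|---|
| Zhang *et al.* [1] | none | convergence, no rate | heuristic, no rate |
| This paper | decoupled | exact | $\Theta(\Gamma/K^2)$ |
| This paper | regular | exact | $\Theta(\Gamma/K)$ |
| This paper | arbitrary, $\beta>0$ | $\Theta(\nu W)$ | not treated |

**GLB with Electricity Procurement.** The model, and the idea of restricting the bids to a region where the cost is convex, come from [1]. Camacho *et al.* [3] combined bidding and GLB without demand uncertainty. Le *et al.* [4] study forward purchases for geo-distributed datacenters.

**Bidding on Scenarios.** Optimizing a curve over fixed price points by linear programming is well established [5]–[7]. For the bill (1), this applies directly when $R\ge\beta P$ in every scenario, and we do not claim that case as new. Our reduction also covers non-convex costs. Bernardelli and Gualandi [8] find an optimal bid threshold by maximizing partial sums under a single imbalance price, and list asymmetric imbalance prices as an open direction. Theorem 2 applies a rule of this kind to each unit of demand.

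**Limited Numbers of Bids.** Quadratic losses from discretization are known for priority service [9], for step bids in divisible-good auctions [10], and for the approximation of convex functions [11]. Lemma 3(b) uses the standard estimate behind the last of these. What we add is that the prices can be fixed before the routing while keeping the problem convex, and that the resulting error is the threshold of polynomial-time approximability.

**Techniques.** Holding a curve flat over unfavorable prices is related to Myerson's ironing [12]. Lemma 2 is a monotone comparative statics argument in the style of Topkis [13]. The cost in Theorem 2 has the form of Yaari's distortion functionals [14]. The gradient method in the Appendix is standard [15].

## VIII. Concluding Remarks

The convexity found in [1] extends from independent inputs to all regular markets. For scenario lists and a fixed rebate factor, we have also determined the order of the best polynomial-time error under a bid limit, assuming P ≠ NP.

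Several restrictions remain. Regularity is sufficient for the reduction, and we do not claim that it is necessary. Our bounds are additive and worst-case, their constants do not match, and we have not tested the algorithms on traces. As in [1], prices are nonnegative and the CSP is a price taker.

## Appendix

### A. Proof of Theorem 3(iii)

*Proof:* We estimate the menus, show that **P3** is then nearly convex, and apply a stochastic gradient method.

**Estimating the menus.** Draw $m$ samples. Let $\hat A_j,\hat B_j,\hat\mu_j$ be the empirical versions of $A_j,B_j,\mu_j$. Let $\delta$ be their largest absolute error over all markets and limits.

Each error has the form

$$\sup_I\Big|\frac1m\sum_{t=1}^mZ_t\mathbf 1\{P_t\in I\}-\mathbb E[Z\mathbf 1\{P\in I\}]\Big|,\qquad|Z|\le\bar p,$$

or is bounded by such a quantity. By symmetrization, its second moment is at most four times that of the corresponding average with independent random signs. After sorting the samples by $P_t$, that supremum is bounded by a maximum of partial sums. Doob's $L^2$ inequality thus bounds the second moment of the error by $16\bar p^2/m$. Summing over the $3N$ quantities gives

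$$\mathbb E[\delta]\le7\bar p\sqrt{N/m}.\tag{6}$$

Build the menus of Lemma 3 from the empirical price laws, using only $\emptyset$ if $\hat\mu_j=0$. We condition on these samples from now on. For the true law, Lemma 3(a) holds with additional error $3\delta$, and Lemma 3(b) with additional error $5\delta$.

Let $F$ be the true objective of **P3** on these menus. The replacement step in the proof of Theorem 1 does not require the menu elements to be records. It therefore gives

$$\min F\le\mathsf{OPT}_\infty+\gamma_K\Gamma+5\delta W.\tag{7}$$

**A nearby convex objective.** Each menu element $I_k$ is a record of $\hat B$, so $B^*(I_k)-B(I_k)\le2\delta$. By Lemma 1, $\mathbb E|w_{\rho(I_k)}-w_{I_k}|\le2\delta$. Put

$$\omega_k=w_{I_k}-w_{I_{k-1}},\qquad\tilde\omega_k=w_{\rho(I_k)}-w_{\rho(I_{k-1})}.$$

Then $\mathbb E|\omega_k-\tilde\omega_k|\le4\delta$. Also $\tilde\omega_k\ge0$, since $\rho(I_{k-1})\subseteq I_k$.

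Define $\tilde F$ by replacing $\omega_k$ with $\tilde\omega_k$ in (3), in every market. It is convex, and $|F-\tilde F|\le4K\delta W$ on the feasible set. The algorithm never computes $\tilde F$.

**Gradient steps.** Use the coordinates $\xi=((\alpha_{ij}\bar u_i),(y_{jk}))$, of which there are $n_0=N^2+NK$. Each of the two blocks is nonnegative with sum at most $W$. The feasible polytope therefore has Euclidean diameter at most $2W$ and $\ell_1$-diameter at most $4W$.

From one fresh sample, form the vector $G$ with the following coordinates in the two blocks:

$$G^\alpha_{ij}=\frac{U_i}{\bar u_i}\big(z_{ij}+R_j-D_j\mathbf 1\{V_j<q_j(P_j)\}\big),$$

$$G^y_{jk}=\mathbf 1\{P_j\in I_{jk}\}\big((1-\beta)P_j-D_j\mathbf 1\{V_j\ge q_j(P_j)\}\big).$$

Every coordinate has absolute value at most $2\bar p$. At a fixed $\xi$, their means are

$$\mathbb E\Big[\frac{U_i}{\bar u_i}\Big(z_{ij}+R_j-\sum_k\omega_{jk}\mathbf 1\{V_j<Q_{jk}\}\Big)\Big]\quad\text{and}\quad A_j(I_{jk})-\sum_{l\le k}\mathbb E[\omega_{jl}\mathbf 1\{V_j\ge Q_{jl}\}].$$

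The pair $(\mathbf 1\{V\ge Q\},\mathbf 1\{V<Q\})$ is a supergradient of $\min(Q,V)$. Replacing $\omega$ by $\tilde\omega$ in these means therefore gives a subgradient of $\tilde F$, and changes each coordinate by at most $4K\delta$. For a minimizer $\xi^*$ of $F$, it follows that

$$\tilde F(\xi)-\tilde F(\xi^*)\le\langle\mathbb E[G],\xi-\xi^*\rangle+16K\delta W.\tag{8}$$

Start at any feasible $\xi_1$. Let $\xi_{t+1}$ be the Euclidean projection of $\xi_t-\kappa G_t$ onto the polytope, where $\kappa=W/(\bar p\sqrt{n_0T})$. Projection does not increase the distance to $\xi^*$, so

$$\|\xi_{t+1}-\xi^*\|^2\le\|\xi_t-\xi^*\|^2-2\kappa\langle G_t,\xi_t-\xi^*\rangle+4\kappa^2\bar p^2n_0 .$$

Summing over $t=1,\dots,T$ yields

$$\frac1T\sum_{t=1}^T\langle G_t,\xi_t-\xi^*\rangle\le4\bar pW\sqrt{n_0/T}.$$

Return the average $\bar\xi$ of $\xi_1,\dots,\xi_T$. It is feasible and uses at most $K$ bids per market. By (8), the convexity of $\tilde F$ and the bound on $|F-\tilde F|$,

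$$\mathbb E[F(\bar\xi)]\le\min F+4\bar pW\sqrt{n_0/T}+24K\delta W .$$

Now average over the first $m$ samples and use (6) and (7). The expected cost is at most

$$\mathsf{OPT}_\infty+\gamma_K\Gamma+\bar pW\big(4\sqrt{n_0/T}+203K\sqrt{N/m}\big).$$

Taking $T=\lceil64n_0/\epsilon^2\rceil$ and $m=\lceil406^2NK^2/\epsilon^2\rceil$ completes the proof. ■
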